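# Which Edges of a Sparse DAG Can Be Learned? A Sharp Threshold Based on Multivariate Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse estimator of a Bayesian network has to decide which effects to discard. We determine which edges it can keep, given $n\sim c\log d$ samples of $d$ variables and a budget of $d^{1+o(1)}$ candidate pairs. Apart from the boundary case and an arbitrarily small fraction of edges, an edge can be kept exactly when its endpoints belong to a bounded set of variables whose multivariate mutual information exceeds $1/c$. One nonparametric algorithm attains this limit, and knowing the model does not improve it.

The conditional distributions may be nonlinear, discrete or continuous. We assume that they are drawn independently and have finite entropy, that adjacent variables are dependent, and that each node shares ancestors with few others. The graph is either randomly wired, as in the Erdős–Rényi model, or a randomly labeled hyperfinite graph of bounded degree, such as a grid or a planar graph. In particular, it may have many short cycles.

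For linear models with known equal noise variances, we obtain the exact sample-size constant for recovering almost all of the DAG, with no lower bound on the weights. The adaptive Lasso, applied after our screening step, attains it. For linear non-Gaussian models on Erdős–Rényi graphs, we find the limit of the optimal structural Hamming distance for all but countably many $c$.

## I. Introduction

Continuous methods for learning a directed acyclic graph (DAG), beginning with NOTEARS [1], usually finish by deleting all coefficients below a fixed cutoff. Xu et al. [2] pointed out that this also deletes true edges when the weights can be close to zero. They replaced the cutoff by an adaptive Lasso penalty [3] and studied its oracle properties in fixed dimension. In their experiments, with linear and logistic models and several noise laws, fewer small edges were lost.

This raises a question that does not concern any one method. Some edges must be lost when the number of variables $d$ is large compared with the sample size $n$. Which ones? Is there a correct replacement for the cutoff, and how many samples does the oracle property really need?

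We answer these questions in the regime $n\sim c\log d$, for the networks specified in Section III-B. The deciding quantity is not the weight of an edge, nor any measure of dependence between its two endpoints. It is the largest multivariate mutual information [4] of a small set of variables that contains both endpoints. Joining two groups of variables amounts to choosing among about $d$ alternatives, so it costs $\log d$ nats. A set can be found when the data pay this price across every partition of the set.

Our contributions are as follows.

1. We prove a sharp edge-by-edge threshold for inclusion among $d^{1+o(1)}$ candidate pairs (Theorem 1). It holds for general conditional distributions, on randomly wired graphs and on randomly labeled hyperfinite graphs.
2. For linear models with known equal noise variances on these graphs, we identify the exact value of $c$ at which the structural Hamming distance (SHD) can become $o(d)$. Above it, screening followed by the adaptive Lasso has the oracle property at almost every node (Theorem 2).
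3. On Erdős–Rényi graphs we compute, for all but countably many $c$, the optimal number of missed candidate edges. In linear models this is also the optimal skeleton SHD and, for non-Gaussian noise, the optimal directed SHD (Theorem 3).

Section II introduces the model and reviews earlier work. Section III presents the algorithms and theorems. Section IV works out examples and Section V concludes. All proofs are in Section VI.

## II. Related works

### A. DAG with General Structure

Let $G$ be a random DAG on $\{1,\dots,d\}$ with edge set $E$. The parents $\mathrm{pa}(v)$ of each node form an ordered list. The variables take values in a standard Borel space with a reference probability measure $\nu$, for example the Cauchy law on $\mathbb R$ or the uniform law on a finite set.

Each node has a parameter $\theta_v$. These parameters are i.i.d. and independent of $G$. A node with $k$ parents has conditional density $p_k(x_v\mid x_{\mathrm{pa}(v)};\theta_v)$ with respect to $\nu$. Neither $p_k$ nor the law of $\theta_v$ depends on $d$. The data $\mathbb X$ consist of
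$$n=\lceil c\log d\rceil$$
independent samples from the resulting network, where $c>0$ is fixed and logarithms are natural. Expectations are over both the network and the data.

By the **linear model** we mean
$$X_j=\sum_{i\in \mathrm{pa}(j)}W_{ij}X_i+N_j .$$
Here the weight vector of a node with $k$ parents has a density on $\mathbb R^k$. The noises are i.i.d. with mean zero, variance one, a bounded density and a finite fourth moment. This covers the Gaussian and the standardized exponential and Gumbel noises.

The SHD counts the pairs on which two graphs disagree about the presence or direction of an edge. The skeleton SHD ignores directions.

### B. Sample Complexity of Structure Learning

Ghoshal and Honorio [5] gave lower bounds for exact recovery by Fano's inequality. For equal noise variances, Gao, Tai and Aragam [7] sharpened the analysis of the top-down method of Chen, Drton and Wang [6]. They showed that order $q\log(d/q)$ samples are necessary and sufficient at in-degree $q$, when the smallest weight and the condition number are fixed. Daskalakis, Kandiros and Yao [8] removed the condition number, and their bounds contain the inverse fourth power of the smallest weight. Chatterjee and Vidyasagar [9] learn polytrees nonparametrically from order $\log d$ samples, under a uniform lower bound on the dependence along edges. These results concern exact recovery and leave constant factors open. They do not say which edges remain learnable when exact recovery fails.

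Sharp thresholds are known for related problems. Scarlett and Cevher [10] treat a single sparse regression with i.i.d. covariates, and our formula (4) has the form of their conditions. Database alignment [11] is analogous to a network whose components have two nodes. Lee et al. [12] show that a planted subgraph is recovered layer by layer, from an observed graph rather than from samples.

The information measure that we use is due to Chan et al. [4]. For finite alphabets it equals the secret-key capacity of Csiszár and Narayan [13]. The clusters that it defines were studied in [14] through the principal partitions of Narayanan [15], and related measures have been used for consistent clustering [16]. What is new here, to our knowledge, is that this measure gives the exact statistical limit of structure learning.

## III. The proposed method

### A. Multivariate Mutual Information

Write $P_A$ for the law of $X_A$ and $D$ for the Kullback–Leibler divergence. For a partition $Q$ of a set $A$ of nodes, define
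$$D_Q(A)=D\Big(P_A\,\Big\|\,\bigotimes_{C\in Q}P_C\Big),\qquad 
M(A)=\min_{|Q|\ge2}\frac{D_Q(A)}{|Q|-1}. \tag{1}$$
For two nodes, $M$ is the usual mutual information. The **strength** of an edge $i\to j$ at scale $s$ is
$$\sigma_s(i,j)=\max\{M(A):\ i,j\in A,\ |A|\le s\}. \tag{2}$$
Its **family strength** uses only $j$ and its parents:
$$\sigma_{\rm fam}(i,j)=\max\{M(S\cup\{j\}):\ i\in S\subseteq \mathrm{pa}(j)\}. \tag{3}$$
If the parents of $j$ are independent, then
$$M(S\cup\{j\})=\min_{\emptyset\ne T\subseteq S}\frac{I(X_j;X_T\mid X_{S\setminus T})}{|T|}. \tag{4}$$
Indeed, when the part containing $j$ omits $T$, the divergence $D_Q$ equals the numerator, and $|Q|-1$ can be as large as $|T|$.

### B. Conditions

Let $\mathrm{An}(v)$ consist of $v$ and its ancestors. The **trek graph** joins $u$ and $v$ when $\mathrm{An}(u)\cap\mathrm{An}(v)\neq\emptyset$. Let $\mathcal T_R(v)$ be its ball of radius $R$ around $v$. We use three conditions.

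1. **Regularity.** For every fixed finite DAG and almost every choice of parameters, the joint law has finite divergence from the product of copies of $\nu$, and the endpoints of each edge are dependent.
2. **Sparsity.** For a uniformly random node $v$, the in-degree is uniformly integrable and $|\mathcal T_R(v)|$ is tight for every fixed $R$. With probability tending to one, $\max_u|\mathcal T_1(u)|\le d^{o(1)}$.
3. **Unknown wiring.** One of the following holds.
   - **(RW)** For some topological order $\pi$ of $G$, the conditional entropy satisfies $H(G\mid\pi)\ge(\mathbb E|E|-o(d))\log d$.
   - **(HF)** $G$ is a uniformly random relabeling of a DAG $G_0$ with a fixed skeleton of degree at most $\Delta$. The skeletons are *hyperfinite*: for every $\epsilon>0$ there is an $m$ such that, for all large $d$, deleting at most $\epsilon d$ edges leaves components with at most $m$ nodes.

Condition 1 holds for the linear model, and for the logistic model when its weights have a density. The divergence is finite in both cases. The covariance across an edge is an analytic function of the weights, and it is nonzero when that edge alone has nonzero weight. Hence it is nonzero almost surely.

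The Erdős–Rényi model $\mathrm{ER}(\kappa)$ joins each pair with probability $\kappa/d$ and orients edges along a uniformly random order $\pi$. Parents are listed by label. The benchmark ER$k$ of [1], [2] corresponds to $\kappa=2k$. It satisfies (RW), since $H(G\mid\pi)\ge\mathbb E|E|\log(d/\kappa)$.

Grids of fixed dimension, unions of bounded modules, and planar graphs of bounded degree [17] are hyperfinite. Condition 2 holds for $\mathrm{ER}(\kappa)$. It also holds for bounded-degree graphs that have bounded depth or are oriented along a uniformly random order (Lemma 1).

### C. The Sharp Threshold

Fix nested finite partitions of the state space that generate its $\sigma$-field, with at most $2^r$ cells at level $r$. Quantize the data at level $r=\lceil\log\log n\rceil$. Let $\widehat D_Q$ and $\widehat M$ be the quantities in (1) computed from the empirical distribution of the quantized data.

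> **Algorithm 1 (Screening).** The inputs are an integer $s\ge2$ and a level $\gamma>1/c$.
>
> **Step 1.** Compute $\widehat M(A)$ for every set with $2\le|A|\le s$.
>
> **Step 2.** Let $L_{s,\gamma}(j)$ be the list of all $i\neq j$ such that one of these sets contains $i$ and $j$ and has $\widehat M(A)>\gamma$.
>
> **Step 3.** Return the pairs $\{i,j\}$ for which $i\in L_{s,\gamma}(j)$ and $|L_{s,\gamma}(j)|\le\log d$.

The algorithm uses no knowledge of the conditional distributions or of the graph. It runs in time $d^{s+o(1)}$ and returns at most $d\log d$ pairs.

**Theorem 1 (Sharp threshold).** *Assume Conditions 1 and 2.*

*(a) Fix $s$ and $\gamma>1/c$. In expectation, Algorithm 1 misses $o(d)$ of the edges with $\sigma_s>\gamma$.*

*(b) Assume also Condition 3, and fix $0<\gamma<1/c$ and $\eta>0$. There is an $s$ with the following property. Every estimator that returns at most $d^{1+o(1)}$ pairs includes, in expectation, at most $\eta d+o(d)$ edges with $\sigma_s\le\gamma$. This holds even if the estimator knows the model and all $\theta_v$, and is given $\pi$ under (RW) or $G_0$ under (HF). Under (RW), it includes $o(d)$ edges with $\sigma_{\rm fam}\le\gamma$ in expectation.*

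Thus the cutoff belongs on the strength (2), at the value $(\log d)/n$. A weaker edge cannot be rescued by tolerating more false discoveries, even $d^{o(1)}$ of them per node.

### D. Adaptive Lasso after Screening

Theorem 1 concerns candidate pairs. In the linear model we can go on to recover the DAG. Step 2 below is a local version of the top-down method of [6].

> **Algorithm 2 (Screening with the adaptive Lasso).** The inputs are $s$ and $\gamma>1/c$. Carry out Steps 1–3 for each node $j$.
>
> **Step 1.** Let $V_j$ contain $j$ and the nodes reached from $j$ in at most $s$ steps through the lists $L_{s,\gamma}$.
>
> **Step 2.** Start with $O=\emptyset$. A node $v\in V_j\setminus O$ *qualifies* if its mean squared residual after regression on $X_O$ is at most $1+n^{-1/4}$. Add qualifying nodes to $O$ one at a time, stopping as soon as $j$ qualifies or no node does.
>
> **Step 3.** If $j$ qualifies, minimize $\|\mathbb X_j-\mathbb X_Ow\|^2+n^{1/4}\sum_{i\in O}|w_i|/|\widehat w_i^{\rm ols}|$ and report the support as the parents of $j$. Report no parents if $j$ does not qualify, a regression is singular, or the support has more than $s$ elements.
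>
> **Final step.** Delete all edges entering nodes that lie on directed cycles.

Define the critical strength of the sequence of networks by
$$\gamma_*=\sup\Big\{\gamma\ge0:\ \lim_{s\to\infty}\limsup_{d\to\infty}\frac1d\,\mathbb E\,\#\{\text{edges with }\sigma_s\le\gamma\}=0\Big\}.$$

**Theorem 2 (Oracle property at the minimal sample size).** *Consider the linear model under Conditions 2 and 3.*

*(a) If $c\gamma_*>1$ and $1/c<\gamma<\gamma_*$, then Algorithm 2 returns a DAG with*
$$\lim_{s\to\infty}\limsup_{d\to\infty}\mathbb E[\mathrm{SHD}]/d=0 .$$
*In the same double limit, a uniformly random node has the following property with probability tending to one. Its parents are selected exactly, and its coefficients are within $n^{-2/3}$ of the least-squares fit on the true parents.*

*(b) If $c\gamma_*<1$, every estimator has $\limsup_d\mathbb E[\mathrm{SHD}]/d>0$.*

### E. Erdős–Rényi Graphs

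The ancestors of a random node of $\mathrm{ER}(\kappa)$ converge in distribution to the following finite tree. The root has a uniform mark in $[0,1]$. A node with mark $u$ has parents at the points of a Poisson process of rate $\kappa$ on $[0,u]$, listed in random order. Put i.i.d. parameters on this tree, and let
$$\mathcal L(c)=\mathbb E\,\#\{\text{edges into the root with }\sigma_{\rm fam}<1/c\}.$$
Formula (4) applies, because the parents of the root are independent.

**Theorem 3 (Optimal error).** *Let $G\sim\mathrm{ER}(\kappa)$ and assume Condition 1. Suppose that almost surely no edge into the root has $\sigma_{\rm fam}=1/c$, which excludes at most countably many $c$. Then each of the following, divided by $d$, converges to $\mathcal L(c)$:*

*(a) the smallest expected number of edges missed by an estimator returning at most $d\log d$ pairs;*

*(b) in the linear model, the smallest expected skeleton SHD of any estimator;*

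*(c) in the linear model with non-Gaussian noise, the smallest expected SHD of any estimator.*

*Each limit can be approached to any fixed accuracy in polynomial time, without knowing the causal order.*

## IV. Examples

All examples use the linear model with Gaussian noise, for which
$$D_Q(A)=\tfrac12\log\Big(\prod_{C\in Q}\det\Sigma_C\Big/\det\Sigma_A\Big),$$
where $\Sigma$ is the covariance matrix. They are exact calculations; we report no simulations.

### A. Coefficients in the Neighborhood of Zero

Take $d/3$ randomly labeled copies of the triangle
$$X_1=N_1,\qquad X_2=aX_1+N_2,\qquad X_3=bX_2+wX_1+N_3 .$$
Let $a,b$ be uniform on $[1,2]$ and let $w\sim N(0,2^2)$, all independent. We have
$$I(X_1;X_2)=\tfrac12\log(1+a^2),\qquad I(X_3;X_1,X_2)=\tfrac12\log\big(1+b^2+(ab+w)^2\big).$$
Checking the four nontrivial partitions gives $M(\{1,2,3\})\ge\frac12\log2$ for every $w$. On the other hand, every set containing both $X_1$ and $X_2$ has $M$ at most $I(X_1;X_2,X_3)$, which is near $\frac12\log 2$ when $a$ is near $1$ and $w$ is near $0$.

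Hence $\gamma_*=\frac12\log2$, and almost exact recovery begins at $n=2\log_2d$. The weights $w$ have no gap around zero. Their smallness does not affect this constant, although it affects how large $d$ must be for the limit to be visible.

### B. Edges That Are Only Visible Together

Consider a component that is a complete DAG on $k$ nodes with weights $\pm w$. As $w\to0$, $D_Q$ is $w^2/2$ times the number of pairs separated by $Q$, up to $O(w^3)$. A partition into $q$ parts separates at least $(q-1)(k-q/2)$ pairs, with equality at $q=k$. So the component has $M=kw^2/4+O(w^3)$.

Each pair has mutual information $w^2/2+O(w^3)$. To leading order, the component therefore needs $k/2$ times fewer samples than an isolated edge of the same weight.

### C. Large Edges That Are Lost

In $\mathrm{ER}(\kappa)$, suppose that a node has $k$ independent parents, each contributing variance $a$. Formulas (3) and (4) give each of these edges the strength $\log(1+ka)/(2k)$. For large $k$ this is below $1/c$, however large the fixed value of $a$ is. Together with Section IV-A, this shows that the size of a coefficient does not determine whether its edge can be learned.

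## V. Conclusion

Under Conditions 1–3, the edges that a sparse estimator can keep are determined by one information measure and one threshold, $(\log d)/n$. In linear models this yields the exact constant for almost exact recovery and, on Erdős–Rényi graphs, the optimal error rates of Theorem 3.

The results are asymptotic, they allow a vanishing fraction of errors, and the running time is exponential in $s$. We have not determined the directed SHD for Gaussian noise below the threshold of Theorem 2. We also make no impossibility claim for graphs that satisfy neither (RW) nor (HF).

## VI. Proof of Theorems

We write "w.h.p." for "with probability tending to one as $d\to\infty$."

### A. Preliminaries

**Lemma 1.** *Condition 2 holds for $\mathrm{ER}(\kappa)$, and for bounded-degree graphs that have bounded depth or are oriented along a uniformly random order. In $\mathrm{ER}(\kappa)$, for a random node $v$ and fixed $R$, the skeleton induced on $\mathcal T_R(v)$ is w.h.p. a forest.*

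*Proof.* The case of bounded depth is immediate, and so is uniform integrability of the in-degree. In the other cases, let $\kappa$ also denote the degree bound.

Every node of $\mathcal T_R(v)$ is joined to $v$ by a self-avoiding path made of at most $2R$ directed runs. The expected number of such paths with run lengths $\ell_1,\dots,\ell_{2R}\geq 0$ is at most $\prod_i(2\kappa^{\ell_i}/\ell_i!)$. This is because the new nodes of each run must appear in a prescribed relative order. These bounds are summable, which gives tightness.

Their tails also show that $\mathcal T_R(v)$ lies within bounded skeleton distance of $v$ with probability arbitrarily close to one. In $\mathrm{ER}(\kappa)$, a ball of fixed radius is w.h.p. a tree.

The expected number of directed paths of length $\ell$ is at most $d\kappa^\ell/\ell!$. So w.h.p. the depth is at most some $\ell=o(\log d)$, and $\mathcal T_1(u)$ lies in the skeleton ball of radius $2\ell$. For bounded degree this ball has $d^{o(1)}$ nodes.

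For $\mathrm{ER}(\kappa)$, compare the ball with a branching process with binomial offspring. Minkowski's inequality bounds the $k$-th moment of its size by $C_k^{\ell+1}=d^{o(1)}$, for every fixed $k$. Markov's inequality and a union bound finish the proof. ∎

**The local principle.** Let $v$ be a uniformly random node. The law of the variables in $\mathcal T_R(v)$ is determined by the subnetwork on their ancestors, which lies in $\mathcal T_{R+1}(v)$. By Condition 2, finitely many isomorphism types of this subnetwork carry probability arbitrarily close to one, uniformly in $d$. Given the type, the parameters are i.i.d. with a fixed law. Dominated convergence therefore gives two facts.

- A local quantity that is almost surely finite, or positive, in every fixed network is tight, or bounded away from zero in probability.
- A statement about local variables that holds with probability tending to one as $n\to\infty$, in almost every fixed network, holds w.h.p. around $v$.

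Uniform integrability of the in-degree converts these facts into bounds on expected numbers of edges.

Put $K(A)=D(P_A\|\nu^A)$, which is finite by Condition 1. Then $D_Q(A)=K(A)-\sum_{C\in Q}K(C)$. Also put
$$J_v(S)=K(S\cup\{v\})-K(S).$$
This is the expected logarithm of the conditional density of $X_v$ given $X_S$, and it is nondecreasing in $S$.

**Lemma 2.** *In almost every fixed network, $\widehat D_Q(A)\to D_Q(A)$ in probability. Moreover, for each $k$ there is a countable list of conditional densities $f$, independent of the network, such that $\sup_f\mathbb E\log f(X_v\mid X_S)=J_v(S)$ whenever $|S|=k$.*

*Proof.* Divergences computed on increasing finite partitions that generate the $\sigma$-field converge to the full divergence [18]. So the quantized value of $D_Q(A)$ tends to $D_Q(A)$.

The quantized vector $X_A$ takes $b=(\log n)^{O(1)}$ values. Its empirical law is within $O_P(\sqrt{b/n})$ of its true law in total variation. Hence the errors in all the plug-in entropies tend to zero.

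For the list, take all conditional densities that are constant on products of cells at some level and give positive rational probability to each cell of positive $\nu$-measure. At a given level, the supremum equals the quantized value of $D(P_{\{v\}\cup S}\|\nu\otimes P_S)=J_v(S)$. Now let the level increase. ∎

The **pattern** of a tuple $\mathbf a=(a_1,\dots,a_k)$ of distinct nodes is the partition of $\{1,\dots,k\}$ given by the connected components of the trek graph induced on these nodes. The corresponding groups of variables have disjoint ancestor sets, so they are mutually independent.

**Lemma 3 (Counting).** *Fix $s$ and condition on a network with $\max_u|\mathcal T_1(u)|\le\tau_d=d^{o(1)}$. For each node $a$, with probability $1-O(1/\log d)$, the following holds for all $k\le s$ and all partitions $Q$ of $\{1,\dots,k\}$:*
$$\sum_{\mathbf a:\ a_1=a,\ \text{pattern }Q}\exp\big(n\widehat D_Q(\mathbf a)\big)\le d^{\,|Q|-1+o(1)}. \tag{5}$$

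*Proof.* There are at most $d^{|Q|-1}(k^2\tau_d)^k$ such tuples. To see this, choose one node in each group that does not contain $a$, and then add trek neighbors one at a time.

For one tuple, let $P$ be the law of its quantized variables. It is a product over the parts of $Q$. An empirical distribution $T$ has probability at most $e^{-nD(T\|P)}$ [19, Ch. 11]. Since $P$ is a product, $D(T\|P)$ is at least the value of $D_Q$ under $T$.

Therefore $\mathbb E\,e^{n\widehat D_Q}$ is at most the number of possible empirical distributions. This number is $(n+1)^{(\log n)^{O(1)}}=d^{o(1)}$. Markov's inequality, with a slack factor $\log d$, gives (5). ∎

The next lemma describes the principal partition of [14], [15]. We write $P|_A$ for the partition that $P$ induces on $A$.

**Lemma 4.** *For every set $B$ and $\gamma>0$, there is a partition $P$ of $B$ such that:*

*(i) every part $C$ with at least two nodes has $M(C)>\gamma$;*

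*(ii) every nonempty $A\subseteq B$ satisfies $D_{P|_A}(A)\le\gamma\,(|P|_A|-1)$.*

*Proof.* Choose $P$ to maximize $\gamma|P|-D_P(B)$, with as many parts as possible among the maximizers.

Splitting a part $C$ by a nontrivial partition $Q$ changes the objective by $\gamma(|Q|-1)-D_Q(C)$. This must be negative, which proves (i).

Suppose that $A$ meets $t$ parts, with union $A'$. Merging these parts cannot increase the objective, so $D_{P|_{A'}}(A')\le\gamma(t-1)$. Restricting from $A'$ to $A$ can only decrease the divergence, which proves (ii). ∎

### B. Proof of Theorem 1

**Part (a).** Let $j$ be a random node. Suppose that a set $A\ni j$ with $|A|\le s$ has a pattern $Q$ with at least two parts, and that $\widehat M(A)>\gamma$. Then
$$e^{n\widehat D_Q(A)}\ge d^{\,c\gamma(|Q|-1)}.$$
Since $c\gamma>1$, this contradicts (5) for large $d$. Hence, w.h.p.,
$$\text{every set $A\ni j$ accepted by Algorithm 1 is trek-connected, and }L_{s,\gamma}(j)\subseteq\mathcal T_s(j). \tag{6}$$
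In particular, $|L_{s,\gamma}(j)|\le\log d$ w.h.p.

Conversely, a set $A\ni j$ with $M(A)>\gamma$ is trek-connected, so it lies in $\mathcal T_s(j)$. By Lemma 2 and the local principle, w.h.p. all such sets are accepted. Thus w.h.p. every edge into $j$ with $\sigma_s>\gamma$ is returned. Uniform integrability of the in-degree proves (a).

**Part (b).** We bound the conditional entropy of the network given the data from below and from above. The two bounds agree to first order, and each weak edge found by the estimator lowers the upper bound.

Let $\widehat E$ be the output of the estimator. We may take it to be deterministic by conditioning on its random seed.

*Step 0: regular edges and bags.* Call an edge $i\to j$ **regular** if
$$I(X_i;X_j)\ge\delta\quad\text{and}\quad|\mathcal T_1(i)|,\,|\mathcal T_1(j)|\le\tau .$$
By Condition 1 and the local principle, we can fix $\delta,\tau>0$ so that, for large $d$, the expected number of other edges is at most $\eta d/2$. Next fix $\epsilon>0$. We define an integer $m$, a family of tuples called **bags**, a hidden variable $\omega$, and side information $\zeta$.

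- Under (RW), a node is **exceptional** if it has at least $m$ parents. Choose $m$ so that the expected number of edges into exceptional nodes is at most $\epsilon d$. Every other node $v$ is the **head** of the bag $(v,\mathrm{pa}(v))$, and this bag **owns** $v$. Put $\omega=G$ and $\zeta=\pi$.
- Under (HF), delete at most $\epsilon d/\Delta$ edges so that all components have at most $m$ nodes. These components are the bags. Each owns all its nodes and has one fixed node as its head. A node is exceptional if it has a parent outside its bag. Let $\omega$ be the labeling, and let $\zeta$ consist of $G_0$ and the labels of the heads.

In both cases, at most $\epsilon d$ edges enter exceptional nodes in expectation. Every other node has all its parents in the bag that owns it. Each bag has at most $m$ nodes and lies in the trek ball of radius $m$ around any of its members.

Write $Z=(\zeta,\theta)$. Then
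$$H(\omega\mid Z)\ge\Big(\mathbb E\sum_B(|B|-1)-o(d)\Big)\log d. \tag{7}$$
Under (RW) this follows from the assumption. Under (HF), with $L$ bags, it follows from $\log (d-L)!\ge(d-L)\log d-2d$.

For each bag, define
$$\Phi(B)=\max_Q\big\{|Q|-1-cD_Q(B)\big\}\in[0,m],$$
where the one-part partition is allowed. Let $Q_B$ be a maximizer.

*Step 1: the lower bound.* Fix a topological order. For a non-exceptional node $v$ owned by $B$, let $S(v)$ be the set of earlier nodes in the same part of $Q_B$ as $v$.

Among the first $\Lambda$ densities of Lemma 2, choose one, $f_v$, with
$$\mathbb E\log f_v(X_v\mid X_{S(v)})\ge J_v(S(v))-\epsilon,$$
where the expectation is taken in the realized network. If there is none, call $v$ **spoiled**. By the local principle, we can fix $\Lambda$ so that the expected number of edges into spoiled nodes is at most $\epsilon d$.

Form a joint density $q$ by multiplying the true conditional densities of the exceptional and spoiled nodes with the densities $f_v$ of all other nodes. This is a probability density, because each factor conditions only on earlier nodes.

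Given $\theta$, the density $q$ is determined by a record $U$. The record contains the sets $S(v)$, the indices of the $f_v$, and the parent lists of the exceptional and spoiled nodes.

The sets $S(v)$ for a bag $B$ can be specified with at most $|B|-|Q_B|$ labels. Under (RW), the head names the other nodes in its part. Under (HF), each node names its immediate predecessor in its part, if it has one. Flags, list lengths and indices cost $O(d)$ nats in expectation. Therefore
$$H(U)\le\Big(\mathbb E\sum_B(|B|-|Q_B|)+2\epsilon d\Big)\log d+O(d). \tag{8}$$

Let $B_{<v}$ be the set of nodes of $B$ that precede $v$, and let $C(v)$ be the part of $Q_B$ containing $v$. The chain rule gives
$$D_{Q_B}(B)=\sum_{v\in B}\big[J_v(B_{<v})-J_v(C(v)\cap B_{<v})\big],$$
and every term is nonnegative. If $v$ is non-exceptional and owned by $B$, the local Markov property shows that its term equals $J_v(\mathrm{pa}(v))-J_v(S(v))$. Hence the true joint law $P$ satisfies
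$$D(P\|q)\le\sum_BD_{Q_B}(B)+\epsilon d .$$

Mutual information is at most the average divergence from any law that depends only on the conditioning variables. So
$$I(\omega;\mathbb X\mid Z)\le H(U)+I(\omega;\mathbb X\mid Z,U)\le H(U)+n\,\mathbb E\,D(P\|q).$$
Combine this with (7) and (8). Rounding $c\log d$ up to $n$ costs only $O(d)$, because $cD_{Q_B}(B)\le m$. We obtain
$$H(\omega\mid\mathbb X,Z)\ge\Big(\mathbb E\sum_B\Phi(B)-(2+c)\epsilon d-o(d)\Big)\log d. \tag{9}$$

*Step 2: the upper bound.* We describe $\omega$ to a decoder who knows $(\mathbb X,Z)$, and hence knows $\widehat E$. The expected length of the description bounds $H(\omega\mid\mathbb X,Z)$.

First describe the set $E'$ of pairs in $\widehat E$ that are true edges. If $|\widehat E|\le d\beta_d$ with $1\le\beta_d=d^{o(1)}$, this costs at most
$$\log\binom{|\widehat E|}{|E'|}+O(\log d)\le|E|\log(e\beta_d)+O(d).$$
The expectation of this is $o(d\log d)$.

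Under (RW), also mark the exceptional nodes and write out their parent lists. This costs $\epsilon d\log d+O(d)$ in expectation.

The decoder now knows all heads. For each bag $B$, give its size, the empirical distribution $T$ of its quantized variables, and the set $F$ of pairs of positions in $B$ whose nodes form a pair of $E'$. This costs $o(\log d)$ per bag.

Finally, give the index of $B$ in the list of all tuples of distinct nodes that

- start at the head of $B$,
- have empirical distribution $T$, and
- have a pair of $E'$ at each pair of positions in $F$.

The decoder can compute this list. Since $E'$ contains only true edges, the pattern of every listed tuple keeps each pair of $F$ within one part. We denote this property by $Q\succeq F$.

A listed tuple of pattern $Q$ contributes $e^{n\widehat D_Q(B)}$ to the sum in (5). So whenever (5) holds at the head, the list has length at most
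$$\sum_{Q\succeq F}d^{\,|Q|-1+o(1)}e^{-n\widehat D_Q(B)}.$$
This bound holds simultaneously for all $T$ and $F$, so their dependence on the data is harmless. Put
$$\Phi_F(B)=\max_{Q\succeq F}\big\{|Q|-1-cD_Q(B)\big\}\ge0 .$$
By Lemmas 2 and 3 and the local principle, the index costs at most $(\Phi_F(B)+o(1))\log d$ for all but $o(d)$ bags in expectation. It never costs more than $m\log d$. Thus
$$H(\omega\mid\mathbb X,Z)\le\Big(\mathbb E\sum_B\Phi_F(B)+\epsilon d+o(d)\Big)\log d. \tag{10}$$
Comparing (9) and (10), we get
$$\mathbb E\sum_B\big(\Phi(B)-\Phi_F(B)\big)\le(3+c)\epsilon d+o(d). \tag{11}$$

*Step 3: weak edges create a gap.* Fix a bag $B$, and let $P$ be the partition of Lemma 4 at level $\gamma$. Let $Y(B)$ count the regular edges inside $B$ that belong to $\widehat E$ and join different parts of $P$.

Let $Q\succeq F$ attain $\Phi_F(B)$. Refine each part $A$ of $Q$ by $P|_A$, and use the resulting partition in the definition of $\Phi(B)$. By Lemma 4(ii),
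$$\Phi(B)-\Phi_F(B)\ge\sum_{A\in Q}\Big(|P|_A|-1-cD_{P|_A}(A)\Big)\ge\frac{1-c\gamma}{\gamma}\sum_{A\in Q}D_{P|_A}(A). \tag{12}$$

Each edge counted by $Y(B)$ lies inside one part of $Q$. Select these edges greedily, so that endpoints of different selected edges never have a common ancestor. Selecting one edge rules out at most $2\tau$ nodes, and each of those is an endpoint of at most $\tau$ regular edges. So at least $Y(B)/(2\tau^2)$ edges are selected.

The selected pairs of variables are mutually independent, and $P$ separates each pair. Restrict $D_{P|_A}(A)$ to the endpoints of the selected edges in $A$. The restricted divergence is exactly the sum of the mutual informations of these edges. By data processing,
$$\sum_{A\in Q}D_{P|_A}(A)\ge\frac{\delta\,Y(B)}{2\tau^2}. \tag{13}$$
Now (11)–(13) give
$$\mathbb E\sum_BY(B)\le\frac{2\gamma\tau^2(3+c)}{(1-c\gamma)\,\delta}\,\epsilon d+o(d).$$

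Consider an edge into a non-exceptional node with $\sigma_m\le\gamma$. By Lemma 4(i), it joins different parts of $P$ in the bag that owns that node. Under (RW), the same is true of such an edge with $\sigma_{\rm fam}\le\gamma$.

So the number of these weak edges in $\widehat E$ is at most $\sum_BY(B)$, plus the irregular edges and the edges into exceptional nodes. The constants $\delta$ and $\tau$ do not depend on $\epsilon$. Taking $\epsilon$ small and $s=m$ gives the bound $\eta d+o(d)$.

Since $\sigma_{\rm fam}$ does not depend on $s$, letting $\eta\to0$ proves the last assertion. ∎

### C. Proof of Theorem 2

**Part (a).** Fix $s$, and let $j$ be a random node. The failure probability in Lemma 3 is uniform over nodes. So w.h.p. (6) holds at every node of $\mathcal T_{s^2+1}(j)$, and $V_u\subseteq\mathcal T_{s^2+1}(j)$ for all $u\in\mathrm{An}(j)$. The local principle therefore applies to all the regressions run for these nodes.

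Suppose that $O$ is closed under taking ancestors and $v\notin O$. If $\mathrm{pa}(v)\subseteq O$, the population residual variance of $X_v$ on $X_O$ is one. Otherwise, let $i$ be the last parent of $v$ outside $O$ in a topological order. The residual then contains $N_v+W_{iv}N_i$ plus independent terms, so its variance exceeds one.

Sample residual variances have error $O_P(n^{-1/2})$. By induction, w.h.p. $O$ stays closed under ancestors, and a node qualifies exactly when all its parents are in $O$.

If $j$ qualifies, then $O$ contains $\mathrm{pa}(j)$ and no descendant of $j$. The regression in Step 3 is then correctly specified, with noise independent of the design.

We use Theorem 2 of Zou [3]. It assumes fixed dimension, i.i.d. noise of finite variance, and a normalized Gram matrix converging to a positive definite limit. It states that the adaptive Lasso with penalty $\lambda_n\sum_i|w_i|/|\widehat w_i^{\rm ols}|$ selects the true support with probability tending to one, provided $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$.

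Apply this to each of the finitely many possible sets $O$ in a fixed local network. On the true support, the first-order conditions show that the estimate differs from least squares by $O_P(\lambda_n/n)=O_P(n^{-3/4})$.

Thus w.h.p. each node of $\mathrm{An}(j)$ reports either nothing or exactly its true parents. This has two consequences. First, $j$ is w.h.p. on no cycle, so the final step does not affect it. Second, the expected number of false edges is $o(d)$, since each node reports at most $s$ parents.

Call $j$ **good** if $|\mathrm{An}(j)|\le s$ and all edges within $\mathrm{An}(j)$ have $\sigma_s>\gamma$. For a good node, w.h.p. $\mathrm{An}(j)\subseteq V_j$, by the proof of Theorem 1(a). Then $j$ eventually qualifies and its parents are recovered.

If $|\mathcal T_2(j)|\le\tau$, every ancestor of $j$ has at most $\tau$ descendants, counting itself. Hence, for $s\ge\tau$,
$$\mathbb P(j\text{ is not good})\le\mathbb P(|\mathcal T_2(j)|>\tau)+\frac{\tau}{d}\,\mathbb E\,\#\{\text{edges with }\sigma_s\le\gamma\}.$$
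Let $d\to\infty$, then $s\to\infty$, then $\tau\to\infty$. Since $\gamma<\gamma_*$, the right side tends to zero. Uniform integrability of the in-degree controls the missed edges and completes (a).

**Part (b).** Whenever an estimator returns more than $d\log d$ edges, replace its output by the empty graph. This can increase the SHD only if $|E|>\frac12d\log d$. By uniform integrability, the expected increase is $o(d)$. So Theorem 1(b) applies.

Choose $\gamma\in(\gamma_*,1/c)$. Then
$$\alpha=\lim_{s\to\infty}\limsup_{d\to\infty}\frac1d\,\mathbb E\,\#\{\text{edges with }\sigma_s\le\gamma\}>0 .$$
Theorem 1(b) with $\eta=\alpha/2$ gives $\limsup_d\mathbb E[\mathrm{SHD}]/d\ge\alpha/2$. ∎

### D. Proof of Theorem 3

The isomorphism type of $\mathrm{An}(j)$ converges in total variation to the Poisson tree, by the usual exploration argument and Lemma 1. So expected counts of edges with a given range of family strengths, divided by $d$, converge to their values on the tree.

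For the lower bounds, apply the last assertion of Theorem 1(b) and let $\gamma\uparrow1/c$. For the SHD, first truncate the estimator as in Section VI-C.

If $j$ has fewer than $s$ parents, then $\sigma_s\ge\sigma_{\rm fam}$ on its incoming edges. Theorem 1(a), with $s\to\infty$ and $\gamma\downarrow1/c$, now proves (a).

**Part (b).** We remove false candidates by tests of order zero and one, as in the PC algorithm [20]. Fix $1/c<\gamma'<\gamma$, and let $\widehat\rho$ denote sample correlations. Node $j$ keeps $i\in L_{s,\gamma}(j)$ if
$$|\widehat\rho_{ij}|>n^{-1/4}\quad\text{and}\quad|\widehat\rho_{ij}-\widehat\rho_{iu}\widehat\rho_{ju}|>n^{-1/4}\quad\text{for all }u\in L_{s+1,\gamma'}(j)\setminus\{i\}.$$
It reports nothing if it keeps more than $s$ nodes.

By (6) and Lemma 1, w.h.p. all nodes involved lie in a local ancestral subnetwork whose skeleton is a forest. There, two nodes have nonzero correlation exactly when the path between them has no collider. In that case correlations multiply along the path. Sample correlations have error $O_P(n^{-1/2})$.

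For adjacent $i$ and $j$, we have $\rho_{ij}\ne0$. The difference $\rho_{ij}-\rho_{iu}\rho_{ju}$ is one of $\rho_{ij}$, $\rho_{ij}(1-\rho_{iu}^2)$ and $\rho_{ij}(1-\rho_{ju}^2)$. All three are nonzero, so true neighbors are kept w.h.p.

Now let $i\in L_{s,\gamma}(j)$ be nonadjacent to $j$. If $\rho_{ij}=0$, it is removed w.h.p. Otherwise, let $u$ be an interior node of the collider-free path from $i$ to $j$. Then $\rho_{ij}=\rho_{iu}\rho_{ju}$, so it suffices to show that $u\in L_{s+1,\gamma'}(j)$ w.h.p.

Let $A\ni i,j$ be an accepted set. By Lemma 2, w.h.p. $M(A)>\gamma'$. We claim that
$$M(A\cup\{u\})\ge M(A). \tag{14}$$
Another application of Lemma 2 then places $u$ in the list.

To prove (14), assume $u\notin A$. Some edge of the path is directed out of $u$. Deleting this edge splits $A$ into two nonempty sets $A'$ and $A''$, which are d-separated by $u$. Hence
$$I(X_u;X_A)\ge I(X_{A'};X_{A''})\ge M(A).$$
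Let $Q$ be a partition of $A\cup\{u\}$ with at least two parts. If $\{u\}$ is not a part, deleting $u$ keeps the number of parts and cannot increase the divergence. If $\{u\}$ is a part, then
$$D_Q(A\cup\{u\})=D_{Q|_A}(A)+I(X_u;X_A)\ge(|Q|-2)M(A)+M(A).$$
In both cases $D_Q(A\cup\{u\})\ge(|Q|-1)M(A)$, which proves (14).

So w.h.p. a random node reports only true neighbors. If its degree is less than $s$, these include all its parents with $\sigma_{\rm fam}>\gamma$. The cap $s$ makes the expected number of false edges $o(d)$. Letting $s\to\infty$ and $\gamma\downarrow1/c$ proves (b).

**Part (c).** We orient each kept pair by the principle of [21]. For an edge $i\to j$ in the local forest,
$$X_j=wX_i+\xi,$$
where $w\neq0$ and $\xi$ is independent of $X_i$. So the residual of the forward regression is independent of its regressor.

The residual of the backward regression, with slope $\beta$, is $(1-\beta w)X_i-\beta\xi$. Here $1-\beta w=\mathrm{Var}(\xi)/\mathrm{Var}(X_j)>0$. The Darmois–Skitovich theorem [22] states that if two linear forms in independent variables are independent, then every variable appearing in both is Gaussian. So if this residual were independent of $X_j$, then $X_i$ would be Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian, so $N_i$ would be Gaussian. This is excluded.

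For each direction, let $\phi$ be the joint empirical characteristic function of the regressor and the fitted residual. Compute
$$\int\big|\phi(t_1,t_2)-\phi(t_1,0)\,\phi(0,t_2)\big|^2e^{-t_1^2-t_2^2}\,dt_1\,dt_2 .$$
The fitted slope is consistent and first moments are finite, so this statistic converges to its population value. That value is zero in the true direction and positive in the other.

Let $j$ report as its parents those kept neighbors for which the direction into $j$ has the smaller statistic. W.h.p. a random node and all its ancestors report only true parents. The final step of Algorithm 2 therefore yields a DAG while deleting $o(d)$ edges in expectation. The bound from (b) now applies to the directed SHD. ∎
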